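# One Bit Escapes the Polynomial Trap: The Bias–Memory–Mixing Frontier of Logarithmic Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Alignment Games for Answer-Level Fine-Tuning (ALFT) require the reward $\log p$, where $p$ is the probability of an answer. Mohri, Schneider and Zhong showed that the optimal gradient-weighted bias from one group of $K$ rollouts is $\Theta(1/K^2)$. We determine the limit when the estimator keeps one of $m\ge2$ states between visits to a prompt. First, the optimal long-run bias is
$$\Theta\Big(\min\{1,m/K\}\,e^{-2\pi\sqrt{(m-1)K}}\Big),$$
uniformly in $m$ and $K$. Thus one bit replaces $K^{-2}$ by $K^{-1}e^{-2\pi\sqrt K}$. Second, if the estimator must forget its initial state within $T$ visits, the optimal bias is $e^{-\Lambda}$ up to a factor polynomial in $mK$, where
$$\Lambda=\min\Big\{2\pi\sqrt{(m-1)K},\ \big(12\pi^2(m-1)\log T\big)^{1/3},\ \log T\Big\}.$$
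This whole frontier is attained by estimators whose reward takes only two values.

## 1 Introduction

ALFT optimizes a functional of the distribution of a language model's final answers. In the game formulation of Mohri, Schneider and Wu (2026), entropic goals lead to a reward proportional to $\log p$. Training observes $p$ only through a count $X\sim\mathrm{Binomial}(K,p)$.

Mohri, Schneider and Zhong (2026), henceforth MSZ, identified the resulting obstacle, which they call the *polynomial trap*. The mean of any function of $X$ is a polynomial in $p$, so the best gradient-weighted bias is $\Theta(1/K^2)$. Their appendix considers storing real-valued dual variables for every prompt, and proves exact convergence for polynomial rewards.

How much does a small, finite memory help with the logarithm? Pooling the last $t$ groups only increases the degree, giving bias $\Theta(1/(tK)^2)$. A randomized finite-state estimator can do much better, because its long-run mean is a rational function. Our contributions are the following.

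- **The optimal bias for every memory size.** We determine the minimax bias up to absolute constants for all $m\ge2$ and $K\ge1$ (Theorem 6). Each additional state supplies $K$ poles.
- **The cost in visits.** We determine the trade-off between bias, memory and mixing time, with sharp constants in the exponent (Theorem 9). It has three regimes, including an intermediate cube-root law.
- **A two-valued estimator.** The frontier is attained with rewards in $\{0,-W\}$, where $W\le2\Lambda$. The induced diversity game has a unique equilibrium, whose suboptimality is nearly proportional to the bias (Proposition 7).

**Related Work.** *Polynomial estimators:* Best polynomial approximation underlies both the MSZ estimator and minimax entropy estimation (Jiao et al., 2015; Wu and Yang, 2016).

*Finite-memory inference:* Our model is the time-invariant randomized automaton of Hellman and Cover (1970). Leighton and Rivest (1986) analyzed estimation of $p$ in this model through the Markov chain tree theorem, which we also use. Berg et al. (2024) study entropy estimation. These estimation results control the error of a single output, which decays polynomially in the number of states. We control its mean. Mossel and Peres (2005) showed that finite automata simulate exactly the rational functions of a coin's bias, and Morina et al. (2022) realize such functions through stationary distributions. Here the realization must be optimal in both state count and mixing time.

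*Rational approximation:* Root-exponential convergence is due to Newman (1964). The rate $e^{-2\pi\sqrt{\alpha n}}$ for $x^\alpha$ and for Markov functions with the corresponding endpoint singularity, including $x\log x$, is classical (Ganelius, 1979; Pekarskii, 1995; Stahl, 2003). We do not claim that exponent as new. Our tapered poles, and their combination with a polynomial, follow Herremans et al. (2023). Our lower bound adapts the potential-theoretic method of this literature. Song (2026) obtains a related squared-logarithmic state complexity for linear recurrences with real-valued state. To our knowledge, the state-optimal realization, the uniform order in Theorem 6 and the frontier in Theorem 9 are new.

**Organization.** Section 2 defines the model, and Section 3 describes its mean rewards. Section 4 constructs the estimator and proves its optimality. Section 5 adds the mixing constraint. Section 6 discusses practical use and limitations.

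## 2 Preliminaries: Finite-State Reward Estimators

Fix a prompt and an answer $z$ of probability $p$. Each visit to the prompt gives an independent count $X\sim\mathrm{Binomial}(K,p)$. Write $B_x(p)=\binom Kxp^x(1-p)^{K-x}$. We normalize the reward scale to one.

An *$m$-state estimator* has states $0,\dots,m-1$, a real reward table $c(i,x)$ and transition probabilities $Q(i'\mid i,x)$. In state $i$, it outputs $c(i,X)$ and moves according to $Q(\cdot\mid i,X)$. Its state is a Markov chain with matrix
$$Q_p(i,i')=\sum_xB_x(p)\,Q(i'\mid i,x).$$
We require a unique stationary law $\mu_p$ for $0<p<1$. The *mean reward* and the *bias* are
$$R(p)=\sum_{i,x}\mu_p(i)B_x(p)c(i,x),\qquad \epsilon=\sup_{0<p<1}p\,|R(p)-\log p|.$$
For $m=1$, this is the criterion of MSZ.

The *mixing time* is the least $t\ge1$ such that, for every $p\in[0,1]$, any two rows of $Q_p^t$ are within total variation distance $1/2$. Let $\epsilon^*(m,K)$ be the infimum of the bias over all $m$-state estimators. For an integer $T\geq1$, let $\epsilon^*(m,K,T)$ be the infimum over those with mixing time at most $T$.

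Throughout, $m\ge2$ and $n=(m-1)K$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 From Polynomial to Rational Rewards

Memory limits the number of poles of the mean reward. The mixing time limits how closely they can cluster at zero.

**Lemma 1 (The Rational Trap).** *For every $m$-state estimator, $R=P/D$ for real polynomials with $\deg P\le n+K$ and $\deg D\le n$. If the mixing time is at most $T$, then $D$ can be chosen so that the number $N(r)$ of its complex zeros in $|p|\le r$ satisfies*
$$N\Big(\frac1{100KT}\Big)=0,\qquad \int_0^{1/K}N(r)\frac{dr}r\le(m-1)(\log T+4).\tag{1}$$

*Proof.* For each spanning tree directed toward state $i$, multiply the entries of $Q_p$ along its $m-1$ edges. Let $D_i(p)$ be the sum of these products, and put $D=\sum_iD_i$. The Markov chain tree theorem gives $\mu_p(i)=D_i/D$, which proves the degree bounds.

By the matrix-tree theorem, $D$ is the sum of the principal minors of $I-Q_p$ of order $m-1$. It is therefore the determinant of $I-Q_p$ on the space $V$ of row vectors with sum zero. This holds for complex $p$ too.

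The matrix $Q_0^T$ contracts real vectors of $V$ by a factor $1/2$ in $\ell_1$. Hence $(I-Q_0)^{-1}$ has norm at most $2T$ on real vectors of $V$, and at most $4T$ on complex ones. For $|p|\le1/K$,
$$\|Q_p-Q_0\|\le2\sum_{x\ge1}|B_x(p)|\le2K|p|(1+2|p|)^{K-1}\le15K|p|.$$
So $I-Q_p$ is invertible on $V$ when $|p|\le1/(100KT)$.

The eigenvalues of $Q_0$ on $V$ have modulus at most $2^{-1/T}\le1-1/(2T)$. Thus $D(0)\ge(2T)^{-(m-1)}$. On $|p|=1/K$, every row of $Q_p$ has absolute sum at most $e^2$, so the tree expansion gives $|D(p)|\le me^{2(m-1)}$. Jensen's formula gives the second part of (1). ∎

## 4 Rational Approximation and the Root-Exponential Limit

### 4.1 A Positive Expansion of the Logarithm

For $s>0$, define
$$\phi_s(p)=\frac{s(1-p)}{p+s}.$$
This function decreases from $1$ to $0$ on $[0,1]$.

**Lemma 2 (Tapered Quadrature).** *Let $0<\delta\le1$, $s_j=\delta e^{2\pi\sqrt j}$ and $w_j=\pi/(\sqrt j\,(1+s_j))$. For $0<p<1$,*
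$$\Big|\log p+\sum_{j\ge1}w_j\phi_{s_j}(p)\Big|\le\frac{C\delta}p.$$

*Proof.* Put
$$F(v)=\frac{\delta e^v}{p+\delta e^v}-\frac{\delta e^v}{1+\delta e^v},\qquad v_j=2\pi\sqrt j.$$
Then $\int_{\mathbb R}F=-\log p$, and the sum in the lemma is $\sum_j(\pi/\sqrt j)F(v_j)$.

The three numbers $2\pi\sqrt{j+1/2}$, $j=0,1,2$, are more than $2$ apart. Choose one, $x_0$, at distance at least $1$ from both $\log(p/\delta)$ and $\log(1/\delta)$. On the real line $0\le F(v)\le\delta e^v/p$, so the parts of the sum and integral below $x_0$ are at most $C\delta/p$.

Let $\Gamma$ be the positively oriented boundary of the half-strip $\operatorname{Re}v>x_0$, $|\operatorname{Im}v|<3\pi/2$, and let
$$G(v)=\frac1{\exp(\mathrm iv^2/2\pi)-1}.$$
The poles of $G$ in the half-strip are the points $v_j>x_0$, with residues $1/(2\mathrm i\sqrt j)$. It is uniformly bounded on the cross-sections $\operatorname{Re}v=2\pi\sqrt{j+1/2}$, and $F$ decays exponentially as $\operatorname{Re}v\to\infty$.

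Set $\widetilde G=G+1$ above the real axis and $\widetilde G=G$ below it. Apply the residue theorem to $FG$ in the half-strip, and to $F$ in its upper half. This gives
$$\sum_{v_j>x_0}\frac\pi{\sqrt j}F(v_j)-\int_{x_0}^\infty F=\int_\Gamma F\widetilde G-2\pi\mathrm i\sum_\zeta\widetilde G(\zeta)\operatorname{Res}_\zeta F,$$
where $\zeta$ ranges over the enclosed poles of $F$.

For $|\operatorname{Im}v|\ge\pi$ in the closed half-strip, $|\widetilde G(v)|\le2e^{-\operatorname{Re}v\,|\operatorname{Im}v|/\pi}$. The possible poles are $\log(p/\delta)\pm\mathrm i\pi$ and $\log(1/\delta)\pm\mathrm i\pi$, with residues of modulus one. They contribute at most $C\delta/p$.

The contour stays at distance at least $1$ from all poles of $F$, so $|F(v)|\le C\delta e^{\operatorname{Re}v}/p$ on it. The function $\widetilde G$ is bounded on the vertical side, and is at most $2e^{-3\operatorname{Re}v/2}$ in modulus on the horizontal sides. The contour integral is therefore at most $C\delta/p$. ∎

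The infinite tail can be compressed in two ways. The first uses a few extra poles.

**Lemma 3 (A Finite Positive Sum).** *For each integer $b\ge1$ there is a sum $f=\sum_{j=1}^Jw_j\phi_{s_j}$, with $w_j>0$, $s_1<\dots<s_J$ and $J\le(b+3)^2$, such that*
$$\sup_{0<p<1}p\,|f(p)+\log p|\le Ce^{-2\pi b},\qquad\sum_jw_j\le2\pi b+2,\qquad\min\{1,s_j\}\ge e^{2\pi(\sqrt j-b-3)}.$$

*Proof.* Take $\delta=e^{-2\pi b}$ in Lemma 2 and keep the first $b^2$ terms. With $q=1-p$, the remaining terms sum to
$$\int\frac q{1-\xi q}\,d\lambda(\xi),$$
where $\lambda$ has mass $w_js_j/(1+s_j)$ at $\xi=1/(1+s_j)\in(0,1/2)$. Its total mass is at most $\sum_{j>b^2}(\pi/\sqrt j)e^{-2\pi(\sqrt j-b)}\le1$.

Replace $\lambda$ by its Gaussian quadrature with $5b$ nodes. This has positive weights, has nodes in $(0,1/2)$, and matches the moments of order below $10b$. Expanding in powers of $\xi$ bounds the change by $2\cdot4^{-5b}\le2\delta$.

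A node of mass $\omega$ gives a term $w\phi_s$ with $s>1$ and $w\le2\omega$. Together with $\sum_{j\le b^2}\pi/\sqrt j\le2\pi b$, this gives all the stated bounds. ∎

The second way uses a polynomial. Suppose $h=\int_{[a,\infty)}\phi_s\,d\lambda(s)$ is finite, with $\lambda\ge0$ and $0<a\le1$. For every $\ell\ge1$, some polynomial $P_\ell$ of degree at most $\ell$ satisfies
$$|P_\ell-h|\le2e^{-\ell\sqrt a}\,h\quad\text{on }[0,1].\tag{2}$$
Indeed, let $\mathsf T$ be the degree-$\ell$ Chebyshev polynomial of $[0,1]$. Integrate the polynomials $\phi_s(p)\big(1-\mathsf T(p)/\mathsf T(-s)\big)$ against $\lambda$, and use $|\mathsf T(-s)|\ge\frac12e^{\ell\sqrt a}$.

### 4.2 Algorithm: The Hub Estimator

We now realize any sum $f=\sum_{j=1}^Jw_j\phi_{s_j}$ with $w_j>0$, $s_1<\dots<s_J$ and $J\le n$. Put
$$W=2\sum_jw_j,\qquad t=\frac p{1-p},\qquad\tau_j=\frac{s_j}{1+s_j}.$$
Then $f(p)/W=A(t)$, where $A(t)=W^{-1}\sum_jw_j\tau_j/(t+\tau_j)$.

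The function $\sigma\mapsto A(-\sigma)$ increases between its poles and equals $1/2$ at zero. Hence $A(-\sigma)=1$ has $J$ simple roots, and
$$\tau_1/2\le\sigma_1<\tau_1,\qquad\tau_{j-1}<\sigma_j<\tau_j\quad(j\ge2).\tag{3}$$
The first inequality follows from $A(-\sigma)\le\tau_1/(2(\tau_1-\sigma))$ on $(0,\tau_1)$. Partial fractions give
$$\frac{A(t)}{1-A(t)}=\sum_{j=1}^J\rho_j\frac{\sigma_j}{t+\sigma_j}.\tag{4}$$
Here $\rho_j>0$ because $A'<0$. Setting $t=0$ shows that $\sum_j\rho_j=1$.

Partition $\{1,\dots,J\}$ into blocks $I_1,\dots,I_{m-1}$ of size at most $K$, allowing empty blocks. To *test* a block, assign its indices at random to distinct rollouts of the current group. Index $j$ passes if its rollout has answer $z$. Otherwise it passes with probability $\sigma_j$, independently of the other indices. A test can be simulated from $X$ alone.

> **Algorithm 1: Hub Estimator (one visit)**
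>
> 1. Output $0$ in state $0$, and $-W$ in every other state.
> 2. With probability $1/2$, keep the state. Otherwise do the following.
>    - In state $i\ge1$, test $I_i$. If every index passes, move to $0$.
>    - In state $0$, draw $j$ with probability $\rho_j$ and test the block $I_i$ containing $j$. If every index passes and the rollout assigned to $j$ does not have answer $z$, move to $i$.

**Lemma 4 (Exact Realization).** *Algorithm 1 has mean reward $-f$ and mixing time at most $3\max_i\prod_{j\in I_i}\sigma_j^{-1}$.*

*Proof.* Let $q_i=\prod_{j\in I_i}\big(p+\sigma_j(1-p)\big)$. The only transitions between distinct states are
$$Q_p(i,0)=\frac{q_i}2,\qquad Q_p(0,i)=\frac{q_i}2\sum_{j\in I_i}\rho_j\frac{\sigma_j}{t+\sigma_j}.$$
Detailed balance and (4) give $(1-\mu_p(0))/\mu_p(0)=A/(1-A)$. Hence $1-\mu_p(0)=A$ and $R=-WA=-f$.

From every state, the next state is $0$ with probability at least $\kappa=\frac12\min_i\prod_{j\in I_i}\sigma_j$. The stationary law is thus unique, and the mixing time is at most $\lceil1/\kappa\rceil$. ∎

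### 4.3 Fundamental Limits via Pole Counting

The next lemma separates poles near the singularity from distant ones. Distant poles improve the error only polynomially.

**Lemma 5 (Near and Far Poles).** *Let $k,d\ge1$ with $k\ge\log^2d$, and let $r>0$. Let $R$ be a real rational function. Suppose its poles on the Riemann sphere, counted with multiplicity, split into at most $k$ arbitrary poles and at most $d$ poles of modulus greater than $r$. Then*
$$\epsilon:=\sup_{0<p<r}p\,|R(p)-\log p|\ge\frac rC\min\{1,k/d^2\}\,e^{-2\pi\sqrt k}.$$

*Proof.* **Step 1 (Gathering the far poles).** Replacing $R(p)$ by $R(rp)-\log r$, assume $r=1$. We may assume $\epsilon<\infty$. A pole at zero is then simple, with residue at most $\epsilon$ in modulus. Remove it, so that $|R-\log p|\le2\epsilon/p$.

Choose $a$ between $\frac18\min\{1,k/d^2\}$ and twice that value, with $-a$ not a pole. Put $L=\log(a/\epsilon)$. It suffices to prove $L\le2\pi\sqrt k+C$, so assume $L\ge2\pi\sqrt k$. Then $\log(1/a)\le5\sqrt k\le L$.

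Apply (2) to
$$\log\frac{1+a}{p+a}=\int_a^\infty\phi_s(p)\frac{ds}{s(1+s)}.$$
This gives a polynomial $P$ of degree at most $CL/\sqrt a$ with error at most $\epsilon/2$. Define
$$u=\frac{(1+a)p}{p+a},\qquad R_1(u)=R(p)+P(p),\qquad E(u)=R_1(u)-\log u.$$
Since $1/p\le5/(4au)$ and $\frac52\cdot\frac54<\pi$,
$$|E(u)|\le\pi e^{-L}/u\qquad(0<u<1).\tag{5}$$

The function $R_1$ is finite at $0$ and $\infty$. Points with $|p|>1$ map into $|u-1|\le8a/3\le2/3$. Thus the poles of $R_1$ consist of at most $k$ arbitrary poles and $\ell$ *far* poles in this disc, where
$$\ell\sqrt a\le(d+\deg P)\sqrt a\le CL.$$

**Step 2 (Counting zeros).** Let $\Omega=\mathbb C\setminus(-\infty,0]$. We claim that $E$ has at most $\ell+2k+2$ zeros in $\Omega$.

On the two banks of the cut, $\operatorname{Im}E=\mp\pi$ away from poles. Also $|E|\to\infty$ at $0$, at $\infty$ and at every pole. As $\eta$ ranges over a bounded real interval, the solutions of $E=\eta$ therefore stay in a compact subset of $\Omega$. By Rouché's theorem, their number does not depend on $\eta$.

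For large $\eta$, every solution is close to a pole, to $0$, or to $\infty$.

- A pole of order $e$ in $\Omega$ accounts for $e$ solutions.
- A pole of order $e$ on the cut accounts for at most $e$ solutions on each bank.
- Each of $0$ and $\infty$ accounts for at most one. Indeed, the derivative of $v\mapsto R_1(e^v)-v$ tends to $-1$ at both ends of the strip $|\operatorname{Im}v|<\pi$, so this map is injective near each end.

The far poles lie in $\Omega$, so the claim follows.

**Step 3 (Comparing potentials).** The Green function of $\Omega$ is
$$g(u,\zeta)=\log\left|\frac{\sqrt u+\overline{\sqrt\zeta}}{\sqrt u-\sqrt\zeta}\right|.$$
Since $|E|\ge\pi$ on the boundary, the maximum principle gives
$$\log\frac\pi{|E(u)|}\le\sum_{\text{zeros }\zeta}g(u,\zeta)-\sum_{\text{far poles }\zeta}g(u,\zeta).\tag{6}$$

Let $\pi H(\zeta)$ be the angle subtended by the segment $[-\mathrm i,\mathrm i]$ at $\sqrt{\zeta-1}$. The function $H$ is continuous on $\Omega$, takes values in $[0,1]$, equals $1$ on $(0,1]$, and is harmonic elsewhere. It tends to zero at every boundary point except $0$. Its normal derivative on either side of $(0,1)$ is $-1/(\pi u\sqrt{1-u})$. By the Riesz decomposition, $H$ is therefore the Green potential
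$$H(\zeta)=\frac1{\pi^2}\int_0^1\frac{g(u,\zeta)\,du}{u\sqrt{1-u}}=\frac1{\pi^2}\int_0^\infty g(u_y,\zeta)\,dy,\qquad u_y=\operatorname{sech}^2(y/2).$$
Note that $e^{-y}\le u_y\le4e^{-y}$.

Evaluate (6) at $u_y$ and integrate against $dy/\pi^2$ over $0<y<L$. By (5), the left side is at least $L^2/(2\pi^2)$. Each zero contributes at most $1$.

For a far pole, $H(\zeta)\ge1-C\sqrt a$, and $g(u_y,\zeta)\le Ce^{-y/2}$ for $y\ge L$. Since $e^{-L}\le a$, each far pole subtracts at least $1-C\sqrt a$. Hence
$$\frac{L^2}{2\pi^2}\le\ell+2k+2-\ell(1-C\sqrt a)\le2k+CL.$$
This gives $L\le2\pi\sqrt k+C$. ∎

**Theorem 6 (Optimal Bias with Finite Memory).** *For all $m\ge2$ and $K\ge1$, with absolute implied constants,*
$$\epsilon^*(m,K)=\Theta\Big(\min\{1,m/K\}\,e^{-2\pi\sqrt{(m-1)K}}\Big).$$
*Moreover, bias $Ce^{-2\pi\sqrt n}$ is attained with rewards in $\{0,-W\}$, where $W\le4\pi\sqrt n$.*

*Proof.* **Lower bound.** By Lemma 1, $R$ has at most $n$ finite poles and at most $n+K$ poles in all. Apply Lemma 5 with $r=1$, $k=n$ and $d=K$, treating up to $K$ poles at infinity as far. Its hypothesis holds because $n\ge K\ge\log^2K$. Finally, $n/K^2=(m-1)/K$.

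**Upper bound.** If $n<16$, the zero reward suffices. Otherwise use Lemmas 3 and 4 with $b=\lfloor\sqrt n\rfloor-3$. This proves the last assertion, and also the upper bound when $K\le8\sqrt n$.

If $K>8\sqrt n$, set $a=64n/K^2$ and $\delta=ae^{-2\pi\sqrt n}$. Realize the first $n$ terms of Lemma 2 by Algorithm 1. The remaining sum $h$ has all $s_j>a$ and satisfies $p\,h(p)\le C$. By (2), a polynomial $P$ of degree at most $K$ satisfies
$$p\,|P-h|\le Ce^{-8\sqrt n}\le C\delta,$$
where we used $a\ge64/n$. Write $P=\sum_xc_xB_x$, and subtract $c_X$ from the output. The resulting bias is at most $C\delta$. ∎

### 4.4 Equilibrium of the Game with Memory

Consider finite sets of traces and answers, with answer set $\mathcal Z$, parser $\mathsf E$ and a full-support reference policy $\pi_0$. Write $\nu_\pi$ for the answer distribution of $\pi$. For $\alpha,\beta>0$, the diversity objective is
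$$\mathcal J(\pi)=\alpha\sum_z\nu_\pi(z)\log\nu_\pi(z)+\beta\,\mathrm{KL}(\pi\,\|\,\pi_0).$$

Keep one hub estimator per answer, and pay each trace $-\alpha$ times the output for its answer. That output is determined before the group is sampled, so it is independent of the trace being rewarded. An *equilibrium* is a policy that is a regularized best response to its own mean rewards:
$$\pi(y)\propto\pi_0(y)\exp\big(-\alpha R(\nu_\pi(\mathsf E(y)))/\beta\big).$$

**Proposition 7 (Equilibrium Accuracy).** *If Algorithm 1 has bias at most $\epsilon\le1$, there is exactly one equilibrium $\pi$, and*
$$\mathcal J(\pi)-\min\mathcal J\le\alpha|\mathcal Z|\,\epsilon\,\big(W+1+2\log(1/\epsilon)\big).$$

*Proof.* The mean reward $R=-f$ is increasing. The equilibrium condition is thus the optimality condition of the strictly convex objective
$$\widetilde{\mathcal J}(\pi)=\alpha\sum_z\int_0^{\nu_\pi(z)}R(p)\,dp+\beta\,\mathrm{KL}(\pi\,\|\,\pi_0).$$
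The oscillation of $\mathcal J-\widetilde{\mathcal J}$ is at most $\alpha|\mathcal Z|\int_0^1|R(p)-\log p|\,dp$. Bound the integrand by $W+\log(1/p)$ below $\epsilon$, and by $\epsilon/p$ above $\epsilon$. ∎

One bit per answer therefore gives an equilibrium gap of $O(\alpha|\mathcal Z|\sqrt K\,e^{-2\pi\sqrt K})$. No lower bound on the answer probabilities is needed.

## 5 The Bias–Memory–Mixing Frontier

For $\theta\ge0$, define
$$\Lambda(\theta)=\min\Big\{2\pi\sqrt{(m-1)K},\ \big(12\pi^2(m-1)\theta\big)^{1/3},\ \theta\Big\}.$$
This function is concave and nondecreasing, with $0\le\Lambda(\theta)\le\theta$. In particular, it is $1$-Lipschitz.

### 5.1 Packing Poles into States

By Lemma 4, fast mixing is a packing problem. Index $j$ has size $\log(1/\sigma_j)$, and every block must have small total size.

We use the complete mixability theorem of Wang and Wang (2011): if a nonincreasing probability density on $[0,L]$ has mean at least $L/h$, for an integer $h\ge2$, then there are $h$ random variables, each with that density, whose sum is constant. By taking weak limits, an additional atom at zero is also allowed, under the same condition on the mean.

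**Lemma 8 (Balanced Packing).** *Let $\theta>0$, $L=\Lambda(\theta)$, $\Delta=22\sqrt{\log(mK)}$ and $y_j=L-\Delta-2\pi\sqrt j$. The indices $j\ge1$ with $y_j>0$ can be partitioned into $m-1$ blocks, each with at most $K$ indices and with $\sum y_j\le\theta$.*

*Proof.* Put $k=\min\{K,3\theta/L\}$. The definition of $\Lambda$ gives $(m-1)k\ge L^2/(4\pi^2)$ and $3\theta/L\ge3$.

We give each block at most $K$ random *slots* of total size at most $\theta$. For $0\le v<L$, the expected number of its slots of size at least $L-v$ will be $kv^2/L^2$.

A uniform point of the triangle $\{x\in\mathbb R_+^3:x_1+x_2+x_3=L\}$ has $\Pr(x_1\ge L-v)=v^2/L^2$. Call this marginal law triangular.

- If $K\le2$, then $k=K$. Use $K$ coordinates of one such point.
- If $K\ge3$, write $k=3r+k'$ with $r\ge0$ an integer and $3\le k'<6$. Use $r$ independent points of the triangle and one further independent vector of $h=\lceil k'\rceil$ slots. Each of these $h$ slots is triangular with probability $k'/h$, and zero otherwise. Its mean is $k'L/(3h)\ge L/h$, so the slots can be coupled to have sum $k'L/3$. The block then has $\lceil k\rceil\le K$ slots, of total size $kL/3\le\theta$.

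Draw the blocks independently. Let $Y_j$ count all slots of size at least $y_j>0$. It is a sum of independent variables in $[0,6]$, with mean $M_j\ge(\sqrt j+\Delta/2\pi)^2$. The Chernoff bound gives
$$\Pr(Y_j<j)\le\exp\Big(-\frac{(M_j-j)^2}{12M_j}\Big)\le\exp\Big(-\frac{\Delta^2}{48\pi^2}\Big)<\frac1{mK}.$$
Fewer than $mK$ indices have $y_j>0$, so some outcome has $Y_j\ge j$ for all of them. Place index $j$ in the $j$-th largest slot. ∎

### 5.2 The Three Regimes

**Theorem 9 (The Frontier).** *For all $m\ge2$, $K\ge1$ and $T\ge1$,*
$$\Big|\log\frac1{\epsilon^*(m,K,T)}-\Lambda(\log T)\Big|\le C\log(mK).$$
*The upper bound on the bias is attained with rewards in $\{0,-W\}$, where $W\le2\Lambda(\log T)$.*

*Proof.* **Lower bound on the bias.** Take an estimator with bias $\epsilon$ and mixing time at most $T$. For $y\ge0$, apply Lemma 5 with
$$r=e^{-y}/K,\qquad d=mK,\qquad k=N(r)+\log^2(mK)+1.$$
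With $L=\log(1/\epsilon)-C\log(mK)$ for a suitable $C$, this gives
$$2\pi\sqrt{N(e^{-y}/K)}\ge L-y\qquad(y\ge0).\tag{7}$$

We may assume $L>0$. Taking $y=0$ gives $L\le2\pi\sqrt n$. Taking $y=\log(100T)$ and using (1) gives $L\le\log T+5$. Squaring (7), integrating and using (1) again gives
$$\frac{L^3}{12\pi^2}=\int_0^L\frac{(L-y)^2}{4\pi^2}\,dy\le(m-1)(\log T+4).$$
Hence $L\le\Lambda(\log T+5)\le\Lambda(\log T)+5$.

**Upper bound on the bias.** The estimator that outputs zero and always moves to state $0$ has bias $1/e$ and mixing time $1$. This suffices when $T\le3$.

Otherwise set $\theta=\log(T/3)$ and take $L$ and $\Delta$ from Lemma 8. Let $b$ be the largest integer with $2\pi(b+5)\le L-\Delta$. If $b<1$, then $\Lambda(\log T)\le C\log(mK)$, and the zero reward again suffices.

If $b\ge1$, take the sum from Lemma 3. By (3) and $\tau_j\ge\frac12\min\{1,s_j\}$,
$$0<\log(1/\sigma_j)\le2\pi(b+5-\sqrt j)\le y_j\qquad(1\le j\le J).$$
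Run Algorithm 1 with the blocks from Lemma 8, restricted to $\{1,\dots,J\}$. By Lemma 4, its mixing time is at most $3e^\theta=T$. Its bias is at most
$$Ce^{-2\pi b}\le Ce^{\Delta}e^{-\Lambda(\log T)}.$$
Finally, $W\le4\pi b+4\le2\Lambda(\log T)$. ∎

**Corollary 10 (Memory Needed for a Target Bias).** *Fix $K\ge1$ and $\gamma>1$. As $\epsilon\to0$, the least number of states that achieves bias at most $\epsilon$ with mixing time at most $\epsilon^{-\gamma}$ is*
$$(1+o(1))\,\frac{\log^2(1/\epsilon)}{4\pi^2\min\{K,3\gamma\}}.$$

*Proof.* Put $\ell=\log(1/\epsilon)$. For $m=O(\ell^2)$, the error term in Theorem 9 is $O(\log\ell)$. The third term of $\Lambda$ exceeds $\ell$ by a constant factor. The first two reach $\ell$ at $m\sim\ell^2/(4\pi^2K)$ and $m\sim\ell^2/(12\pi^2\gamma)$, respectively. ∎

**Discussion.** The three terms of $\Lambda$ bound the number of poles, their total logarithmic depth and the depth of the deepest pole. The middle constraint explains the saturation in Corollary 10. Once $K\ge3\gamma$, additional rollouts no longer reduce the memory requirement to first order.

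## 6 Using Memory in ALFT: Practical Guidance

**When memory is scarce.** One bit per prompt–answer pair gives root-exponential bias in $K$, but it mixes very slowly. By Theorem 9, reaching the full exponent $2\pi\sqrt K$ requires $\log T\ge(2\pi/3-o(1))K^{3/2}$.

**When a few more bits are available.** For fixed $K$, about $2\log_2\log(1/\epsilon)$ bits give bias $\epsilon$ with mixing time $\epsilon^{-1-o(1)}$. The rewards have magnitude $O(\log(1/\epsilon))$. After $t$ visits at a fixed policy, the initial state changes the mean reward by at most $W2^{-\lfloor t/T\rfloor}$.

**When prompts are rarely repeated.** The bias is always at least $T^{-1}(mK)^{-C}$, so the large gains above require many visits. For $T$ polynomial in $mK$, the error term in Theorem 9 is as large as its main term, and the theorem does not identify the best polynomial rate. Proposition 7 concerns the equilibrium of the mean rewards. We do not analyze a policy that changes faster than its estimators mix.

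## 7 Conclusion

The $\Theta(1/K^2)$ limit on logarithmic reward bias depends on discarding all state between visits. With $m$ states, the mean reward has up to $(m-1)K$ finite poles, and a star-shaped chain can use all of them. This determines the optimal bias up to constants. Controlling how closely those poles cluster at zero then determines, with sharp exponents, the mixing time needed to obtain it.

## References

- T. Berg, O. Ordentlich and O. Shayevitz. Memory complexity of estimating entropy and mutual information. Preprint, 2024.
- T. Ganelius. Rational approximation to $x^\alpha$ on $[0,1]$. *Analysis Mathematica*, 1979.
- M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 1970.
- A. Herremans, D. Huybrechs and L. N. Trefethen. Resolution of singularities by rational functions. *SIAM Journal on Numerical Analysis*, 2023.
- J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2015.
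- F. T. Leighton and R. Rivest. Estimating a probability using finite memory. *IEEE Transactions on Information Theory*, 1986.
- M. Mohri, J. Schneider and Y. Wu. Distributional alignment games for answer-level fine-tuning. arXiv:2604.27166, 2026.
- M. Mohri, J. Schneider and Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.
- G. Morina, K. Łatuszyński, P. Nayar and A. Wendland. From the Bernoulli factory to a dice enterprise via perfect sampling of Markov chains. *Annals of Applied Probability*, 2022.
- E. Mossel and Y. Peres. New coins from old: computing with unknown bias. *Combinatorica*, 2005.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.
- A. A. Pekarskii. Best uniform rational approximations of Markov functions. *Algebra i Analiz*, 1995.
- Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
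- H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Mathematica*, 2003.
- B. Wang and R. Wang. The complete mixability and convex minimization problems with monotone marginal densities. *Journal of Multivariate Analysis*, 2011.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.
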